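# Multiple-task learning guarantees for tasks related by arbitrary transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** Samples from related tasks can replace most of the data needed to learn a target task. Ben-David and Schuller Borbely (2008) proved this for tasks that are exact images of one another under a group of transformations. They left open the cases of non-invertible and of approximate transformations. We show that without invertibility their bound fails for every learner, and we determine the correction. It is one additive term, the logarithm of a growth function that counts transformations up to the symmetries of the hypothesis classes. In the group setting this term vanishes.

The resulting theorem needs no inverses, no closure conditions and no exact relatedness. We give lower bounds showing that its sample sizes, for both the target and the auxiliary tasks, are optimal in the worst case up to constant factors.

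**Keywords** Learning theory · Multi-task learning · Task relatedness · Non-invertible transformations · VC-dimension · Sample complexity

## 1 Introduction

Data about one phenomenon are seldom recorded in one way. Cameras differ in resolution, and databases differ in the attributes they keep. A learner with few examples in its own format would like to use examples recorded in other formats, even when nobody can tell it how to convert them.

Ben-David and Schuller Borbely (2008) modeled this situation by tasks that are images of one another under a known group $\mathcal F$ of transformations. Their main result, Theorem 3, guarantees excess error $\epsilon$ from about $d_{\max}/\epsilon^2$ target examples and about $d_{\mathcal H}(n)/\epsilon^2$ examples from each auxiliary task. Both parameters, defined below, can be far smaller than the VC-dimension of the hypothesis space. The group assumption, however, excludes every conversion that discards information, such as cropping, quantizing or deleting an attribute. Their paper ends by asking for an extension to arbitrary maps, and to maps that relate the tasks only approximately.

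We provide both extensions. Suppose the target is the image of each of $n$ source tasks under some unknown member of an arbitrary family $\mathcal F$. At constant confidence, we show that
$$
O\!\left(\frac{d_{\max}+\ln (e\Gamma)}{\epsilon^2}\right)\text{ target examples and }\;
O\!\left(\frac{d_{\mathcal H}(n)+\ln (e\Gamma)}{\epsilon^2}\right)\text{ examples per source}
$$
suffice. Here $\Gamma$ counts the inequivalent transformations on a sample. It is at most $|\mathcal F|$, and it equals $1$ in the group setting. There are up to $\Gamma^n$ ways to assign transformations to the sources, but the target pays only $\ln\Gamma$.

Section 2 describes the model, and Sect. 3 explains why it calls for a new learning paradigm. We prove the generalization bound in Sect. 4 and apply it to an example in Sect. 5. Section 6 contains the matching lower bounds.

### 1.1 Previous work

The group model grew out of Ben-David et al. (2002), and its analysis rests on the generalized VC-dimension of Baxter (2000). Aliakbarpour et al. (2024) characterize the sample complexity of multi-task learning with a shared representation, for the error averaged over tasks, with no factor $\log(1/\epsilon)$. The absence of that factor from our bounds is a standard consequence of chaining, and we do not claim it as a contribution. Montasser et al. (2024) study transformations that need not form a group, but they seek one predictor that is good under all transformations of a single distribution. We know of no earlier extension of the theorem of Ben-David and Schuller Borbely to non-invertible maps.

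The literature on multiple sources is also relevant. Crammer et al. (2008) trade the number of pooled sources against their distance from the target, given bounds on those distances. Our bound has the same form of trade-off. Mansour et al. (2021) compete with the best mixture of $p$ sources, at an added error of about $\sqrt{p/m_0}$ for $m_0$ target examples. Treating each transformed sample as a source would make $p$ equal to $n|\mathcal F|$. Moreover, transformed copies of one sample are dependent, which is the main difficulty here.

We borrow two algorithmic ideas. The first is to produce a short list and let a small trusted sample choose from it, as in list-decodable learning (Charikar et al. 2017). Jain et al. (2023) do this for linear regression from independent batches, at a cost polynomial in the inverse fraction of relevant batches. The second is to drive multiplicative weights by cheap tests that err with constant probability, as in collaborative PAC learning (Chen et al. 2018; Nguyen and Zakynthinou 2018).

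## 2 A data generation model for lossy transformations

Let $P_0,P_1,\dots,P_n$ be distributions over $\mathcal X\times\{0,1\}$. We call $P_0$ the *target* and the others the *sources*. The learner receives independent i.i.d. samples $S_0,\dots,S_n$, with $|S_0|=m_0$ and $|S_i|=m$ for $i\ge1$. We write $[n]=\{1,\dots,n\}$.

The learner knows a nonempty family $\mathcal F$ of maps $\mathcal X\to\mathcal X$ and a family $\mathcal H$ of nonempty hypothesis classes. Their union $\mathbb H=\bigcup\mathcal H$ has finite VC-dimension $V$. True and empirical errors are denoted by $Er^P(h)$ and $\hat{Er}^S(h)$, and $Er^P(H)=\inf_{h\in H}Er^P(h)$. The *excess error* of $h$ is $Er^{P_0}(h)-Er^{P_0}(\mathbb H)$. We make the usual measurability assumptions, which hold automatically for countable $\mathcal X$.

In the *group setting* of Ben-David and Schuller Borbely, $\mathcal F$ is a group, $\mathcal H$ consists of the orbits $h\circ\mathcal F=\{h\circ f:f\in\mathcal F\}$, and all tasks are images of one another. We assume none of this.

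### 2.1 Directed relatedness between tasks

Let $f_*P$ be the law of $(f(x),b)$ for $(x,b)\sim P$. Thus $Er^{f_*P}(h)=Er^P(h\circ f)$.

**Definition 1** We say that $P$ is *upstream* of $Q$ if $Q=f_*P$ for some $f\in\mathcal F$. Two tasks are *related* if one is upstream of the other. To measure approximate relatedness, put
$$
\operatorname{disc}(P,Q)=\sup_{H\in\mathcal H}|Er^P(H)-Er^Q(H)|,\qquad
\Delta_i=\inf_{f\in\mathcal F}\operatorname{disc}(f_*P_i,P_0).
$$
Let $\Delta_{(k)}$ be the $k$th smallest of $\Delta_1,\dots,\Delta_n$.

For bijections, relatedness is the original notion. The pseudometric $\operatorname{disc}$ is at most the total variation distance, and for singleton classes it is the label discrepancy used by Mansour et al. (2021).

Without inverses, direction matters. The image of the target under a constant map reveals only the frequency of the labels, so a downstream source can be useless. Our bounds therefore depend on the number $k$ of sources that are upstream of the target, or nearly so. The learner is told neither $k$ nor which sources these are.

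### 2.2 Counting transformations

**Definition 2** For $\bar x\in\mathcal X^m$, let $Hf(\bar x)=\{(h(f(x_1)),\dots,h(f(x_m))):h\in H\}$. Write $f\equiv_{\bar x}f'$ if $Hf(\bar x)=Hf'(\bar x)$ for every $H\in\mathcal H$. Let $\Gamma(m)$ be the maximum, over $\bar x\in\mathcal X^m$, of the number of classes of $\equiv_{\bar x}$ in $\mathcal F$.

The function $\Gamma$ is nondecreasing. It is at most the largest number of distinct restrictions of $\mathcal F$ to $m$ points. In the group setting $H\circ f=H$ for every orbit $H$, so $\Gamma\equiv1$.

## 3 Learning from transformed samples

The MT-ERM paradigm of Ben-David and Schuller Borbely selects the orbit that best fits all the tasks, and then searches that orbit using the target sample. One non-invertible map is enough to mislead it.

Let $\mathcal X=\{0,1\}^2$ and $\mathcal F=\{\mathrm{id},f\}$, where $f(x_1,x_2)=(0,x_2)$. Take the orbits $\{x_1,0\}$ and $\{x_2\}$. In each of $n\ge2$ sources, the label is a fair bit, $x_1$ equals the label, and $x_2$ equals it with probability $3/4$. The target is the image of this distribution under $f$. Given large samples, MT-ERM selects the first orbit and has excess error $1/4$.

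We shall instead apply candidate transformations to each source sample, obtaining several *views* of it. Hypotheses are fitted jointly to views of many different sources, and every class used is added to a list for the target to choose from.

Each joint fit may overfit a small fraction of its views. The correct views form a much smaller fraction of all views, so they might be overfitted every time. Nor can we give every view its own data, since the number of views of a source may be exponential in its sample size. We therefore work in rounds. All views of a source share one small fresh test set per round, and views whose fits are refuted gain weight. If the list contained no good class, the correct views would soon weigh more than all views together, which is impossible.

## 4 Generalization error bounds

Throughout, $c,C,C_0,C_1,\dots$ denote positive universal constants.

### 4.1 Background

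**Definition 3** (Baxter 2000) A $k\times m$ array of points is *shattered* by $\mathcal H$ if every binary $k\times m$ matrix arises by choosing $H\in\mathcal H$ and $h_1,\dots,h_k\in H$, and applying $h_i$ to row $i$. Let $d_{\mathcal H}(k)$ be the largest $m\ge0$ for which such an array exists. Let $d_{\max}=\max_{H\in\mathcal H}\text{VC-dim}(H)$.

Clearly $d_{\max}\le d_{\mathcal H}(k)\le d_{\mathcal H}(1)=V$.

**Lemma 1** Let $j\le k$. The class of functions $(i,x)\mapsto h_i(x)$ on $[j]\times\mathcal X$, with $h_1,\dots,h_j$ in a common member of $\mathcal H$, has VC-dimension at most $k(2d_{\mathcal H}(k)+1)$. In particular, $d_{\mathcal H}(j)\le (k/j)(2d_{\mathcal H}(k)+1)$.

*Proof* Put $D=d_{\mathcal H}(k)$. Cut each row of a shattered set into pieces of size $D+1$, leaving at most $D$ points. Any $k$ pieces would form a shattered $k\times(D+1)$ array, since pieces from one row may use the same hypothesis. Hence the set has at most $(k-1)(D+1)+kD$ points. $\square$

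We use the sharp form of the Vapnik–Chervonenkis inequality (see Boucheron et al. 2005, Sect. 3). Let $Z_1,\dots,Z_M$ be independent, let $\Phi$ be a class of binary functions of VC-dimension at most $v$, and let $L\ge1$. With probability at least $1-e^{-L}$,
$$
\sup_{\phi\in\Phi}\Big|\frac1M\sum_{j=1}^M\big(\phi(Z_j)-\mathbb E\phi(Z_j)\big)\Big|\le C_0\sqrt{\frac{v+L}{M}}.\tag{4.1}
$$
The $Z_j$ need not be identically distributed. The proof consists of symmetrization, chaining on a fixed sample and the bounded differences inequality, all of which need only independence.

**Lemma 2** Suppose that in each of $T$ rounds we observe variables $Z_{t,j}\in[0,1]$. Given the past, they are independent and their expectations sum to at most $\beta$. Then $\sum_{t,j}Z_{t,j}\le2\beta T+L$ with probability at least $1-e^{-L}$.

*Proof* Since $e^z\le1+2z$ on $[0,1]$, conditioning round by round gives $\mathbb E\exp(\sum Z_{t,j})\le e^{2\beta T}$. Apply Markov's inequality. $\square$

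### 4.2 Reducing to finitely many transformations

**Lemma 3** Fix a distribution $P$, a map $f\in\mathcal F$, $\epsilon\in(0,1]$ and $L\ge1$. Let $\bar x$ consist of $u$ independent points from the marginal of $P$, where
$$u\ge C_1\big(d_{\max}+\ln\Gamma(2u)+L\big)/\epsilon^2.$$
With probability at least $1-e^{-L}$, every $r\equiv_{\bar x}f$ satisfies $\operatorname{disc}(r_*P,f_*P)\le\epsilon$.

*Proof* We use the classical double-sample argument. Draw an independent copy $\bar x'$ and put $\bar y=(\bar x,\bar x')$. Call $r$ *far* if, for some $H$, one of the sets $Hr(\bar y)$ and $Hf(\bar y)$ contains a vector at Hamming distance at least $\epsilon u/2$ from every vector of the other.

Suppose the conclusion fails for $\bar x$ and $r$. Then there are an ordering $(g,g')$ of $(r,f)$, a class $H$ and an $h\in H$ with $Er^P(h\circ g)+\epsilon<Er^P(H\circ g')$. So $h\circ g$ disagrees with every member of $H\circ g'$ on a set of probability greater than $\epsilon$. These disagreement sets form a class of VC-dimension at most $d_{\max}$. By (4.1), $r$ is far with probability at least $1/2$ over $\bar x'$. The failure probability is therefore at most twice the probability that some far $r$ satisfies $r\equiv_{\bar x}f$.

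To bound the latter, fix $\bar y$ and swap each pair $x_j,x_j'$ independently with probability $1/2$. Being far is unaffected by swaps and depends only on the $\equiv_{\bar y}$-class of $r$. For each far class, fix a witnessing $H$ and vector. If $r\equiv_{\bar x}f$ after the swaps, some vector of the other set agrees with the witness on the first half. For a given vector this has probability at most $2^{-\epsilon u/2}$.

Put $d=d_{\max}+1$. By Sauer's lemma the other set has at most $(2eu/d)^d\le e^{\sqrt{2eud}}$ vectors. The failure probability is thus at most $2\Gamma(2u)e^{\sqrt{2eud}}2^{-\epsilon u/2}$. Since $d\le\epsilon^2u/C_1$, this is at most $e^{-L}$ for large $C_1$. $\square$

### 4.3 Finding a short list of classes

Fix nonempty sets $R_1,\dots,R_n$, each of at most $K$ maps. A *view* is a pair $a=(i,r)$ with $r\in R_i$, and its distribution is $P_a=r_*P_i$. A set of views is *spread* if its members come from distinct sources.

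**Definition 4** (List procedure) Given $k\in[n]$, $\epsilon\in(0,1]$ and $L\ge1$, put
$$\ell=\lceil k/16\rceil,\qquad T=\lceil4\ln(nK/k)+132L/k\rceil .$$
From each source sample, set aside $T$ test sets of $\lceil2/\epsilon^2\rceil$ examples each. The remainder is its training set. For $a=(i,r)$, let $e_a(h)$, $\hat e_a(h)$ and $\hat e_a^t(h)$ be the errors of $h\circ r$ under $P_i$, on the training set of source $i$, and on its $t$th test set.

Start with weights $w_1(a)=1$. Round $t=1,\dots,T$ has two steps.

1. Set the *residuals* $\rho(a)=w_t(a)$. While the views with positive residual contain a spread set of size $\ell$, form a *block* as follows.
   - Choose such a set $I$, a class $H\in\mathcal H$, and hypotheses $h_a\in H$ for $a\in I$, so as to minimize $v=\max_{a\in I}\hat e_a(h_a)$. Add $H$ to the list.
   - Let $\mu$ be the $\lceil\ell/2\rceil$th largest residual in $I$. Each $a\in I$ places the *stake* $\min\{\rho(a),\mu\}$ in this block, and this amount is subtracted from $\rho(a)$.
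2. The stake of $a$ in a block is *refuted* if $\hat e_a^t(h_a)>v+2\epsilon$, for that block's $h_a$ and $v$. Let $w_{t+1}(a)$ be $w_t(a)$ plus the total refuted stake of $a$ in this round.

Each block reduces at least $\ell/2$ residuals to zero. The list therefore has at most $32TnK/k$ entries.

**Theorem 1** Suppose each source supplies
$$m\ge \frac{C_2}{\epsilon^2}\Big(d_{\mathcal H}(k)+\ln\frac{enK}{k}+\frac Lk\Big)$$
examples. Fix a spread set $G$ of $k$ views, a class $H^*\in\mathcal H$, and $\tau$ such that $Er^{P_a}(H^*)<\tau$ for all $a\in G$. With probability at least $1-3e^{-L}$, the list contains a class $H$ with $Er^{P_a}(H)\le\tau+4\epsilon$ for some $a\in G$.

*Proof* *The training sets.* For large $C_2$, each training set has at least $m/2$ examples. Put $s=\lceil\ell/16\rceil$, so that $k/256\le s\le k$. There are at most $(enK/s)^s$ spread sets $J$ of size $s$, and within each of them the transformed training examples are independent. Apply Lemma 1, (4.1) and a union bound. With probability at least $1-e^{-L}$,
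$$
\Big|\frac1s\sum_{a\in J}\big(e_a(h_a)-\hat e_a(h_a)\big)\Big|
\le C_0\sqrt{\frac{k(2d_{\mathcal H}(k)+1)+s\ln(enK/s)+L}{sm/2}}\le\epsilon
$$
for all such $J$ and all choices of the $h_a$ from a common class. Since $s-1<\ell/16$, this implies the following property.

(U) For any spread set, and any hypotheses $h_a$ from a common class, fewer than $\ell/16$ of its views have $e_a(h_a)>\hat e_a(h_a)+\epsilon$, and fewer than $\ell/16$ have $\hat e_a(h_a)>e_a(h_a)+\epsilon$.

*The test sets.* Call a stake in round $t$ *unlucky* if $\hat e_a^t(h_a)>e_a(h_a)+\epsilon$, and *lucky* if $\hat e_a^t(h_a)<e_a(h_a)-\epsilon$. The blocks of round $t$ are determined by the training sets and the earlier test sets. Given these, Hoeffding's inequality bounds the probability of each of the two events by $e^{-4}<1/16$.

*The total weight grows slowly.* Let $W_t=\sum_aw_t(a)$. The stakes in a block sum to at least $\mu\ell/2$, and all stakes in round $t$ sum to at most $W_t$. Hence
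$$\sum_{\text{blocks of round }t}\mu\le 2W_t/\ell.\tag{4.2}$$
A refuted stake either has $e_a(h_a)>v+\epsilon$ or is unlucky. By (U) and (4.2), stakes of the first kind total at most $W_t/8$.

Let $Z_{t,i}$ be $\ell/(2W_t)$ times the total unlucky stake of all views of source $i$ in round $t$. A block contains at most one view of this source, so (4.2) gives $Z_{t,i}\in[0,1]$. Given the past, these variables are independent across $i$, however the views of one source depend on each other. Their expectations sum to at most $\ell/32$. By Lemma 2, $\sum_{t,i}Z_{t,i}\le T\ell/16+L$ with probability at least $1-e^{-L}$. Together with (U) and $W_1\le nK$, this yields
$$
\ln\frac{W_{T+1}}{nK}\le\sum_{t=1}^T\frac{W_{t+1}-W_t}{W_t}
\le\frac T8+\frac2\ell\Big(\frac{T\ell}{16}+L\Big)\le\frac T4+\frac{32L}{k}.\tag{4.3}
$$

*The weight of $G$ would grow quickly.* For $a\in G$, let $Y_{t,a}$ be the total lucky stake of $a$ in round $t$, divided by $w_t(a)$. Since $G$ is spread, Lemma 2 gives $\sum_{t,a}Y_{t,a}\le Tk/8+L$ with probability at least $1-e^{-L}$. Assume that all three events hold and that the conclusion of the theorem fails.

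For $a\in G$ choose $h_a^*\in H^*$ with $e_a(h_a^*)<\tau$. Let $G'$ consist of the $a\in G$ with $\hat e_a(h_a^*)\le\tau+\epsilon$. By (U), $|G\setminus G'|<k/16$.

Consider any round. As long as at least $\ell$ views of $G'$ have positive residual, step 1 continues and chooses a block with $v\le\tau+\epsilon$. Since $\ell-1<k/16$, at least $7k/8$ views of $G$ stake their entire weight in such blocks.

Because the conclusion fails, each of these stakes has $e_a(h_a)>\tau+4\epsilon\ge v+3\epsilon$. It is therefore refuted unless it is lucky. For these views,
$$w_{t+1}(a)\ge(2-Y_{t,a})\,w_t(a)\ge2^{1-Y_{t,a}}w_t(a).$$
No weight ever decreases, so $\sum_{a\in G}\log_2w_{T+1}(a)\ge3kT/4-L$. By the inequality of arithmetic and geometric means,
$$\ln\frac{W_{T+1}}k\ge\Big(\frac{3T}4-\frac Lk\Big)\ln2>\frac T2-\frac Lk .$$
With (4.3), this gives $T<4\ln(nK/k)+132L/k$, contradicting the choice of $T$. $\square$

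### 4.4 Bounding the error on the target task

We can now describe the full paradigm and prove the main result.

**Definition 5** (MT-List paradigm) Given $\delta\in(0,1)$, put $L=\ln(5/\delta)$ and $K=\Gamma(m)$.

1. For each source $i$, let $\bar x$ consist of its first $\lfloor m/2\rfloor$ points. Let $R_i$ contain one representative of each class of $\equiv_{\bar x}$.
2. For each $j\in\{1,2,4,\dots\}$ with $j\le n$, put
$$\epsilon_j=C_3\sqrt{\big(d_{\mathcal H}(j)+\ln(enK/j)+L/j\big)/m}.$$
If $\epsilon_j\le1$, run the list procedure with parameters $j,\epsilon_j,L$ on the remaining source examples. Let $H_1=\mathbb H$, and let $H_2,H_3,\dots$ be the concatenation of the lists in decreasing order of $j$.
3. Minimize $\hat{Er}^{S_0}(h)+\operatorname{pen}(p)$ over all $p$ and $h\in H_p$, where
$$\operatorname{pen}(p)=C_0\sqrt{\big(\text{VC-dim}(H_p)+L+\ln(2p^2)\big)/m_0}.$$
Output the minimizing hypothesis $\hat h$.

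**Theorem 2** Let $\mathcal F$ and $\mathcal H$ be any families with $\Gamma(m)<\infty$, and let $P_0,\dots,P_n$ be any distributions. For $k\in[n]$ put $\lambda_k=\ln(en\Gamma(m)/k)$. For every such $k$, with probability at least $1-\delta$, the output of MT-List satisfies
$$
Er^{P_0}(\hat h)-Er^{P_0}(\mathbb H)\le2\Delta_{(k)}
+C\sqrt{\frac{d_{\max}+\lambda_k+\ln\frac1\delta}{m_0}}
+C\sqrt{\frac{d_{\mathcal H}(k)+\lambda_k+\frac1k\ln\frac1\delta}{m}}.\tag{4.4}
$$
With the same probability, the excess error is at most the single-task bound $C\sqrt{(V+\ln(e/\delta))/m_0}$.

*Proof* The classes $H_p$ are independent of $S_0$. By (4.1) and $\sum_p1/(2p^2)<1$, with probability at least $1-e^{-L}$ the true and empirical target errors differ by at most $\operatorname{pen}(p)$ throughout each $H_p$. In that case
$$Er^{P_0}(\hat h)\le Er^{P_0}(H_p)+2\operatorname{pen}(p)\quad\text{for all }p.\tag{4.5}$$
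Taking $p=1$ proves the last assertion.

Let $j$ be the largest power of two not exceeding $\lceil k/2\rceil$, and put $\epsilon=\epsilon_j$. Since $j>k/4$ and $\lambda_k\ge1$, Lemma 1 shows that $9\epsilon$ is at most the last term of (4.4) for large $C$. We may thus assume $\epsilon\le1$.

For each of the $k$ sources with smallest $\Delta_i$, fix $f_i\in\mathcal F$ with $\operatorname{disc}((f_i)_*P_i,P_0)\le\Delta_{(k)}+\epsilon$. For large $C_3$, Lemma 3 applies to each of them with $u=\lfloor m/2\rfloor$ and confidence parameter $L'=\ln4+2L/k$. The sources are independent, so the probability that its conclusion fails for at least $k/2$ of them is at most $2^ke^{-L'k/2}=e^{-L}$. Otherwise, the representatives of the $f_i$ give a spread set $G$ of $j$ views with
$$\operatorname{disc}(P_a,P_0)\le\Delta_{(k)}+2\epsilon\qquad(a\in G).$$

Condition on the examples used in step 1. Choose $H^*\in\mathcal H$ with $Er^{P_0}(H^*)<Er^{P_0}(\mathbb H)+\epsilon$. For large $C_3$, Theorem 1 applies to the remaining examples with $\tau=Er^{P_0}(\mathbb H)+\Delta_{(k)}+3\epsilon$. Except with probability $3e^{-L}$, the list for $j$ contains a class $H_p$ with $Er^{P_a}(H_p)\le\tau+4\epsilon$ for some $a\in G$. Hence
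$$Er^{P_0}(H_p)\le Er^{P_0}(\mathbb H)+2\Delta_{(k)}+9\epsilon .$$

Let $T_j$ be the number of rounds used for $j$. Summing the list sizes for $j,2j,4j,\dots$ gives $p\le1+64T_jnK/j$, so $\ln p=O(\lambda_k+L)$. Also $\text{VC-dim}(H_p)\le d_{\max}$. Now (4.5) gives (4.4), and the total failure probability is at most $5e^{-L}=\delta$. $\square$

If every source is upstream of the target, then $k=n$ gives the sample sizes announced in Sect. 1. In the group setting we also have $\lambda_n=1$. For $d_{\mathcal H}(n)\ge1$ we then recover, up to constants, the guarantee of Theorem 3 of Ben-David and Schuller Borbely, without its logarithmic factors. (They count the target among the $n$ tasks, which by Lemma 1 affects only constants.)

Their hypothesis was that the tasks are pairwise related, in either direction. For arbitrary maps, this hypothesis still gives the full benefit on average over the tasks.

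**Corollary 1** Let $P_0,\dots,P_n$ be pairwise related, let $m_0=m$, and put $B=d_{\mathcal H}(n)+\ln\Gamma(m)+\ln(e/\delta)$. Run MT-List with each task as the target. The tasks can be ordered so that the $j$th has, with probability at least $1-\delta$, excess error at most $C\sqrt{nB/(jm)}$. The average of these bounds is at most $2C\sqrt{B/m}$.

*Proof* Order the tasks by increasing number of other tasks upstream of them. The first $j$ tasks form $j(j-1)/2$ related pairs, so at least $k=\lceil(j-1)/2\rceil$ tasks are upstream of the $j$th. For $j\ge2$ we have $k\ge j/4$. Apply (4.4), using Lemma 1 and $\ln(en/k)\le n/k$. For $j=1$, use the single-task bound and $V\le n(2d_{\mathcal H}(n)+1)$. Finally, $\sum_{j\le n+1}j^{-1/2}\le2\sqrt{n+1}$. $\square$

When the classes are closed under $\mathcal F$, as the orbits of a monoid are, transformations need only be counted up to small discrepancy.

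**Proposition 1** Suppose $H\circ f\subseteq H$ for all $H\in\mathcal H$ and $f\in\mathcal F$. Suppose also that every distribution $Q$ has a *cover* $R\subseteq\mathcal F$ of size at most $K$, meaning that every $f_*Q$ is within discrepancy $\eta$ of $r_*Q$ for some $r\in R$. Run MT-List with this $K$, taking $R_i$ to be a cover for the empirical distribution of the first $\lfloor m/2\rfloor$ examples. Then (4.4) holds with $K$ in place of $\Gamma(m)$ and with $6\eta$ added to its right side.

*Proof* We give a substitute for Lemma 3. Fix $P$, $f$ and a cover $R$ for $P$. For each $g\in R$, choose a class $H_g$ attaining $\operatorname{disc}(g_*P,f_*P)$ to within $\epsilon/3$. By (4.1), with probability at least $1-e^{-L}$, a sample of size at least $9C_0^2(d_{\max}+\ln K+L)/\epsilon^2$ estimates the errors of all members of all the $H_g$ to within $\epsilon/3$. By closure, this includes their compositions with members of $\mathcal F$.

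The empirical cover contains an $r$ whose empirical discrepancy from $f$ is at most $\eta$. Choose $g\in R$ with $\operatorname{disc}(g_*P,r_*P)\le\eta$. Then
$$\operatorname{disc}(r_*P,f_*P)\le2\eta+\epsilon/3+|Er^{r_*P}(H_g)-Er^{f_*P}(H_g)|\le3\eta+\epsilon .$$
The proof of Theorem 2 now applies with $\Delta_{(k)}+3\eta$ in place of $\Delta_{(k)}$. $\square$

## 5 Analysis of images under unknown binarization

Let $\mathcal X=\mathbb R^N$ be a space of gray-level images. For $t\in\mathbb R$, let $f_t$ replace each pixel by $1$ if it is at least $t$, and by $0$ otherwise. Suppose the target records black-and-white images, and each source is mapped to it by its own unknown threshold. Let $\mathbb H$ be any class of VC-dimension $V$, and let $\mathcal H$ consist of its singletons.

The family $\mathcal F$ is infinite, and none of its members is invertible. Still, $\Gamma(m)\le mN+1$, $d_{\max}=0$ and $d_{\mathcal H}(n)\le V/n$. Theorem 2 gives the following.

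**Claim** For $n\ge V$, $\epsilon\le1/2$ and constant confidence, $O(\ln(N/\epsilon)/\epsilon^2)$ examples from each task, including the target, suffice for excess error $\epsilon$.

For comparison, one could take $k$ sources, pool them under every assignment of thresholds, and validate the results on the target. The usual bounds then ask for $V/(k\epsilon^2)$ examples per source and $k\ln\Gamma/\epsilon^2$ target examples. One of these is at least $\sqrt{V\ln\Gamma}/\epsilon^2$, and $V$ may be exponential in $N$.

The example also combines with a group $\mathcal G$, such as cyclic shifts of the image. If $\mathcal H$ consists of $\mathcal G$-orbits, then $H\circ g\circ f_t=H\circ f_t$ for $g\in\mathcal G$. The family of all $g\circ f_t$ therefore satisfies the same bound on $\Gamma$.

## 6 Analysis of the sample sizes

We now show that the sample sizes in Theorem 2 cannot be reduced in general. Fix $k\le n$, $K\ge1$, $\epsilon\le1/20$ and $\delta\le1/8$, and put $q=\lfloor n/k\rfloor$. A learner *succeeds* if it has excess error at most $\epsilon$, with probability at least $1-\delta$, whenever at least $k$ sources are upstream of the target. It may be randomized and may output any classifier.

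In this section labels are $\pm1$, and $\theta=10\epsilon$. For a distribution $\nu$ on $\mathcal X$, let $U_\nu$ be $\nu$ with an independent fair label. For $g:\mathcal X\to\{\pm1\}$, let $P_{\nu,g}$ have density $1+\theta b\,g(x)$ with respect to $U_\nu$. Direct calculation gives
$$
Er^{P_{\nu,g}}(h)=\tfrac{1-\theta}2+\theta\,\nu(h\ne g),\qquad
\mathrm{KL}(P_{\nu,g}\|U_\nu)\le\theta^2,\qquad
\mathrm{KL}(P_{\nu,g}\|P_{\nu,g'})\le3\theta^2 .
$$
We use standard testing arguments (see Tsybakov 2009, Chap. 2). Among them is the Varshamov–Gilbert bound: $\{\pm1\}^d$ contains at least $e^{d/8}$ vectors, and hence at least two, at pairwise Hamming distance at least $d/4$.

**Lemma 4** Let $g_1,\dots,g_J\in\mathbb H$, with $J\ge2$, have pairwise $\nu$-distance at least $1/4$. For each $j$, let $M_j$ be the law of all the data when the target is $P_{\nu,g_j}$. The sources may be chosen at random, provided at least $k$ are always upstream of the target. If some learner succeeds, then for every distribution $M$,
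$$\max_j\mathrm{KL}(M_j\|M)\ge\tfrac14\ln J,\qquad\text{and}\qquad \mathrm{KL}(M_1\|M_2)\ge\tfrac13\ln\tfrac1\delta .$$

*Proof* A classifier with excess error at most $\epsilon$ is within $\nu$-distance $1/10$ of $g_j$, and so identifies $j$. By Fano's inequality, the mutual information between a uniform $j$ and the data is at least $\frac78\ln J-0.38\ge\frac14\ln J$. This information is at most $\max_j\mathrm{KL}(M_j\|M)$. The Bretagnolle–Huber inequality gives $\mathrm{KL}(M_1\|M_2)\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. $\square$

**Theorem 3** The following hold however large the source samples are.

1. For every $d\ge1$ there is a group setting with $d_{\max}=d_{\mathcal H}(k)=d$ in which success requires $m_0\ge c(d+\ln(1/\delta))/\epsilon^2$.
2. If $qK\ge2$, there are a monoid $\mathcal F$ of $K+1$ maps and a family $\mathcal H$ of its orbits, with $d_{\max}=1$ and $d_{\mathcal H}(k)\le1+\log_2(qK)/k$, for which success requires $m_0\ge c\ln(qK)/\epsilon^2$.

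*Proof* Part 1 is the usual single-task lower bound. Let $\nu$ be uniform on $\mathcal X=[d]\times\{\pm1\}$. The maps $(v,z)\mapsto(v,\sigma_vz)$, for $\sigma\in\{\pm1\}^d$, form a group. The hypotheses $h_\sigma(v,z)=\sigma_vz$ form one orbit of VC-dimension $d$. Let every source be $P_{\nu,h_{(1,\dots,1)}}$, which is upstream of every $P_{\nu,h_\sigma}$. The source data do not depend on $\sigma$. Lemma 4, applied to a Varshamov–Gilbert set, gives $m_0\theta^2\ge d/32$ and $9m_0\theta^2\ge\ln(1/\delta)$.

For part 2, a point consists of an array $x\in\{\pm1\}^{[q]\times[K]}$ and a tag, which is either $*$ or a pair $(y,z)\in[q]\times\{\pm1\}$. For $j\in[K]$, the map $f_j$ fixes the points tagged $*$. On a point tagged $(y,z)$, it overwrites $x_{y,j}$ with $z$ and changes the tag to $*$. Since $f_j\circ f_l=f_l$, the family $\mathcal F=\{\mathrm{id},f_1,\dots,f_K\}$ is a monoid.

Let $h_{y,j}$ output $x_{y,j}$. Its orbit has two members, $h_{y,j}$ and $h_{y,j}\circ f_j$. Let $\mathcal H$ consist of these $qK$ orbits. Then $d_{\max}=1$. At most $qK2^k$ matrices arise on any array with $k$ rows, which gives the bound on $d_{\mathcal H}(k)$.

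In a source of type $y$, the array $x$ and the sign $z$ are uniform and independent, the tag is $(y,z)$, and the label has conditional mean $\theta z$. Take at least $k$ sources of each type. Let $\nu$ be uniform on the points tagged $*$. The image of a source of type $y$ under $f_j$ is $P_{\nu,h_{y,j}}$. So the same sources serve for all $qK$ of these targets, whose hypotheses are at pairwise distance $1/2$. Lemma 4 gives $m_0\theta^2\ge\frac14\ln(qK)$. $\square$

Take $k=n>\log_2K$ in part 2. The tasks are then pairwise related, $\mathcal F$ is closed under composition, $\mathbb H$ is closed under $\mathcal F$, and $d_{\max}=d_{\mathcal H}(n)=1$. Yet the target sample must grow without bound as $K$ grows. Removing only the existence of inverses thus makes the original guarantee unattainable by any learner.

We turn to the sources. Below a constant fraction of the size given by Theorem 2, they may save the target no more than a constant factor.

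**Theorem 4** For every integer $D\ge1$ there are families with $|\mathcal F|=K$, $d_{\max}=0$, $d_{\mathcal H}(k)=D$ and $V=kD$ for which success requires
$$m_0\ge \frac{cV}{\epsilon^2}\qquad\text{or}\qquad m\ge\frac{c}{\epsilon^2}\Big(D+\ln\frac{enK}k\Big).$$
It also requires $m_0+km\ge c\ln(1/\delta)/\epsilon^2$.

*Proof* Let $\mathcal X=[V]\times\{\pm1\}^K$ and $f_j(v,x)=(v,(x_j,\dots,x_j))$. Let $\mathcal H$ consist of the singletons of the hypotheses $h_\sigma(v,x)=\sigma_vx_1$, for $\sigma\in\{\pm1\}^V$. These $2^V$ hypotheses shatter $V$ points, so the dimensions are as stated.

Let $U$ be uniform on $\mathcal X\times\{\pm1\}$, and let $Q_{\sigma,j}$ have density $1+\theta b\sigma_vx_j$ with respect to $U$. Then $(f_j)_*Q_{\sigma,j}=P_{\nu,h_\sigma}$, where $\nu$ is uniform on the points whose $x$-coordinates are all equal. This is the target.

Form $k$ disjoint groups of $q$ sources. Independently in each group, choose a source and an index $j$ uniformly, and give that source the distribution $Q_{\sigma,j}$. All other sources have distribution $U$.

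For fixed $\sigma$, the likelihood ratio of one group's data with respect to $U^{qm}$ is an average of $qK$ likelihood ratios. Under $U^{qm}$, each of these has second moment $(1+\theta^2)^m$, and the product of any two different ones has mean $1$. The second moment of the average is therefore at most $1+(e^{m\theta^2}-1)/(qK)$. By Jensen's inequality, its logarithm bounds the KL divergence. Lemma 4, applied to a Varshamov–Gilbert set of vectors $\sigma$, gives
$$\frac V{32}\le m_0\theta^2+k\ln\Big(1+\frac{e^{m\theta^2}-1}{qK}\Big).$$
If $m_0\theta^2\le V/64$, it follows that
$$e^{m\theta^2}\ge1+qK(e^{D/64}-1)\ge\max\big\{e^{D/64},\,(1+qK)^{1/64}\big\}.$$
Since $\ln(enK/k)\le4\ln(1+qK)$, the first assertion follows.

For the second, fix the chosen sources and indices. Lemma 4 then gives $3\theta^2(m_0+km)\ge\frac13\ln(1/\delta)$. $\square$

## 7 Conclusions and future work

Multiple-task learning under unknown transformations does not depend on a group structure. Non-invertible transformations add $\ln\Gamma$ to each of the two dimensions that govern the group setting, and neither addition can be avoided in general. Approximate relatedness adds at most twice the discrepancy to the error.

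Several questions remain. Our lower bounds are worst-case statements, and they do not determine the sample complexity of every pair $(\mathcal F,\mathcal H)$. The classes in Theorem 4 are not closed under $\mathcal F$, and we do not know whether closure lets the sources avoid the term $\ln\Gamma$. For continuous families $\Gamma$ may be infinite. One must then use Proposition 1, or apply Theorem 2 to a subfamily and absorb the approximation in $\Delta_{(k)}$. A bound that adapts to covering numbers under the actual source distributions would be preferable. Finally, we have not addressed the computational cost of forming the blocks.
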